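# Exact worst case gaps of the spectral lower bound with a tail term for binary quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Wang and Xing bound a binary quadratic program from below by solving a rank $k$ spectral part exactly and estimating the remaining tail by semidefinite programming. We determine how far this method can be improved. Fix $k\geqslant1$ and rational $a,b>0$, and consider the matrices with $\lambda_{k+1}-\lambda_1\leqslant a$ and $\lambda_n-\lambda_{k+1}\leqslant b$. The worst case gap per variable is exactly $(1-\frac2\pi)b+\frac2\pi\frac{ab}{a+b}$. Unless P=NP, no polynomial time estimate of the tail reduces it. A bound that couples the two parts removes the second term, up to any fixed error. Relative to the range of the objective function, the worst case gap on any graph of large maximum degree $\Delta$ has order $\sqrt\Delta$, at every level $1\leqslant k\leqslant n-2$.

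**Keywords** Quadratic integer programming · Lower bound · Spectral decomposition · Worst case analysis · Hardness of approximation

## 1 Introduction

We study lower bounds for the problem

$$\gamma=\min\{x^TQx : x\in\{-1,1\}^n\},\tag{QIP}$$

where $Q$ is a real symmetric matrix with eigenvalues $\lambda_1\leqslant\cdots\leqslant\lambda_n$. The problem contains Max-Cut and is NP-hard. Branch-and-bound methods for it depend on lower bounds, so one wants to know how far from $\gamma$ a given bound can be.

Allemand et al. [2] solved (QIP) in polynomial time for negative semidefinite matrices of fixed rank. Halikias et al. [8] used such problems to build bounds $\gamma_0\leqslant\cdots\leqslant\gamma_{n-1}=\gamma$. Lu, Wang and Xing [10] noticed that $\gamma_k$ discards a nonnegative tail term $t_k$, and added a semidefinite estimate $d_k\leqslant t_k$ of it. Their analysis gives the gap $n(\lambda_n-\lambda_{k+1})$ and, for positive definite $Q$, the ratio $\lambda_n/\lambda_{k+1}$. Neither guarantee uses more about $d_k$ than its sign. They suggested that other estimates of the tail could improve the bound further.

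For $k=0$ their bound is the semidefinite relaxation. Its gap is at most $(1-2/\pi)n(\lambda_n-\lambda_1)$ by a theorem of Nesterov [11], and Briët et al. [5] proved that Nesterov's factor $2/\pi$ is NP-hard to improve. Guruswami and Sinop [7] obtained ratios in terms of higher eigenvalues for the Lasserre hierarchy, and Stevens et al. [13] studied solutions obtained from low rank approximations. We know of no sharp analysis of $\gamma_k+d_k$ for $k\geqslant1$.

In this paper we find the exact worst case gaps of $\gamma_k+d_k$ and $\gamma_k+t_k$ in terms of $\lambda_1,\lambda_{k+1},\lambda_n$. We show that $d_k$ is already a worst case optimal polynomial time estimate of the tail, unless P=NP. The avoidable loss comes from minimizing the two parts separately, and we give a coupled bound that avoids it.

We also measure the gap against the range of the objective function. On graphs of large maximum degree $\Delta$ its worst case has order $\sqrt\Delta$ for $1\leqslant k\leqslant n-2$, against $O(\log\Delta)$ for $k=0$ [3]. The bad instances include ordinary problems with a linear term, after the usual homogenization. Throughout, the bounds are computed from $Q$ itself as in [10], without the preliminary reformulation proposed in [8].

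Section 2 gives the notation and a basic inequality. The worst case instances are built in Sect. 3 and applied in Sect. 4. Section 5 presents the coupled bound, Sect. 6 treats the relative gap, and Sect. 7 gives a numerical example.

## 2 Spectral decomposition

Let $v_1,\ldots,v_n$ be orthonormal eigenvectors of $Q$. Then $Q=P_k+\lambda_{k+1}I+R_k$, where

$$P_k=\sum_{i\leqslant k}(\lambda_i-\lambda_{k+1})v_iv_i^T\preceq0,\qquad R_k=\sum_{i\geqslant k+2}(\lambda_i-\lambda_{k+1})v_iv_i^T\succeq0 .$$

A correlation matrix is a positive semidefinite matrix with unit diagonal. Let $\operatorname{sdp}(Q)$ be the minimum of $\langle Q,X\rangle$ over correlation matrices $X$. The quantities of [10] are

$$\gamma_k=n\lambda_{k+1}+\min_xx^TP_kx,\qquad t_k=\min_xx^TR_kx,\qquad d_k=\operatorname{sdp}(R_k).$$

Here and below, extrema over $x$ are taken on $\{-1,1\}^n$. The definition of $d_k$ in [10] is the dual program, which has the same value. We have $0\leqslant d_k\leqslant t_k$, $\gamma_k+t_k\leqslant\gamma$ and $\gamma_0+d_0=\operatorname{sdp}(Q)$.

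We write $c=2/\pi$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $G$ is a standard normal variable.

**Lemma 1** [11] *If $C\succeq0$ and $X$ is a correlation matrix, then $\max_xx^TCx\geqslant c\langle C,X\rangle$.*

For $k\geqslant1$ and $a,b>0$, let $\mathcal Q_k(a,b)$ be the set of symmetric matrices, of any order $n\geqslant k+2$, with

$$\lambda_{k+1}-\lambda_1\leqslant a,\qquad\lambda_n-\lambda_{k+1}\leqslant b.$$

The *worst case gap* of a lower bound $\ell$ is the supremum of $(\gamma-\ell)/n$ over this set.

**Lemma 2** *Let $Q\in\mathcal Q_k(a,b)$ and $y=\lambda_{k+1}+b-\gamma/n$. For $(\tau,\theta)=(t_k,1)$ and for $(\tau,\theta)=(d_k,c)$,*

$$\frac{\gamma-\gamma_k-\tau}{n}\leqslant\min\Big\{b,\frac y\theta\Big\}-\frac{by}{a+b}.\tag{1}$$

*Proof* Let $\tilde x$ minimize $x^TP_kx$, with value $-pn$. Since $P_k\succeq-a\sum_{i\leqslant k}v_iv_i^T$, we have $\sum_{i\leqslant k}(v_i^T\tilde x)^2\geqslant pn/a$. Hence $\tilde x^TR_k\tilde x\leqslant bn(1-p/a)$. Evaluating $Q$ at $\tilde x$ gives $y\geqslant p+bp/a$, that is, $p\leqslant ay/(a+b)$.

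Since $P_k\preceq0$, we also have $\gamma\leqslant n\lambda_{k+1}+t_k$, so $y\geqslant b-t_k/n$. Lemma 1 for $bI-R_k$ gives $b-t_k/n\geqslant c(b-d_k/n)$. Thus $b-\tau/n\leqslant\min\{b,y/\theta\}$ in both cases. The left side of (1) equals $p+(b-\tau/n)-y$, and (1) follows. □

The right side of (1) is largest at $y=\theta b$, where it equals

$$g_\theta=(1-\theta)b+\theta\frac{ab}{a+b}=b-\frac{\theta b^2}{a+b}.\tag{2}$$

## 3 Worst case instances

To attain (2), a binary vector must be unable to do well on the low rank part and on the tail at the same time. We obtain this conflict from subspaces of nearly Gaussian vectors. Such subspaces underlie Grothendieck's example for the constant $2/\pi$ (see [4]), and the embedding below is the one used in [5].

Let $J$ be a finite set, and let $H$ be a subspace of vectors $z=(z_j)_{j\in J}$ with blocks $z_j\in\mathbb R^L$. Write $\mathbb E_j$ for the average over $J$. Call $H$ *$\varepsilon$-spread* if

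$$\mathbb E_j\|z_j\|_\infty\leqslant\varepsilon\,(\mathbb E_j\|z_j\|^2)^{1/2}\quad\text{for all }z\in H.$$

Put $\Omega=J\times\{-1,1\}^L$ and $N=|\Omega|$. Let $U(H)\subseteq\mathbb R^N$ consist of the vectors $u(j,\xi)=z_j^T\xi$ with $z\in H$. These vectors are orthogonal to the all-ones vector $\mathbf 1$, and $\|u\|^2/N=\mathbb E_j\|z_j\|^2$. Repeating all blocks equally often makes $N$ as large as we wish.

For a subspace $U\subseteq\mathbb R^N$ with orthogonal projection $\Pi$, and for $x\in\{-1,1\}^N$, put

$$\mu=\mathbf 1^Tx/N,\qquad\nu=\|\Pi x\|/\sqrt N .$$

**Lemma 3** *If $H$ is $\varepsilon$-spread and $U=U(H)$, then $c\mu^2+\nu^2\leqslant c+6\varepsilon$ for every $x\in\{-1,1\}^N$.*

*Proof* For $s\geqslant0$ let $m=\Pr(|G|\leqslant s)$. The square $[-s,s]^2$ lies in the disc of radius $\sqrt2s$, so $m^2\leqslant1-e^{-s^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E|s+G|=sm+\sqrt c\,e^{-s^2/2}\leqslant\sqrt{s^2+c}.$$

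Let $Y_i$ be independent and centered with total variance one, and let $f$ be 1-Lipschitz. Then $|\mathbb Ef(\sum Y_i)-\mathbb Ef(G)|\leqslant3\sum\mathbb E|Y_i|^3$ [6, Chap. 3]. After scaling, these two facts give

$$\mathbb E_\xi|\mu+z_j^T\xi|\leqslant\sqrt{\mu^2+c\|z_j\|^2}+3\|z_j\|_\infty .$$

Choose $z\in H$ representing $u=\Pi x/c$, so that $\mathbb E_j\|z_j\|^2=\nu^2/c^2$. Put $T=\mu^2+\nu^2/c$. By concavity of the square root,

$$T=\frac{x^T(\mu\mathbf 1+u)}N\leqslant\mathbb E_j\mathbb E_\xi|\mu+z_j^T\xi|\leqslant\sqrt T+\frac{3\varepsilon\nu}c\leqslant\frac{1+T}2+\frac{3\varepsilon}c .$$

Hence $cT\leqslant c+6\varepsilon$. □

*Example 1* We use the randomized Hadamard transform of [1]. Let $r$ be a power of two, and let $O$ be an $r\times r$ orthogonal matrix with entries $\pm r^{-1/2}$. For $j\in J=\{-1,1\}^r$ put $O_j=O\operatorname{diag}(j)$. Let $L=2r$, and let $H$ consist of the vectors with blocks $z_j=(O_jp,O_jq)$, where $p,q\in\mathbb R^r$. Since $\mathbb E_j\|O_jp\|_4^4\leqslant3\|p\|^4/r$, this subspace is $(3/r)^{1/4}$-spread.

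The space $U(H)$ is the orthogonal sum of two $r$-dimensional spaces $U_1$ and $U_2$, given by $q=0$ and by $p=0$. Write $\xi=(\xi_1,\xi_2)$. The Gram matrix $X_i$ of the unit vectors $O_j^T\xi_i/\sqrt r$, indexed by $\Omega$, is a correlation matrix whose columns lie in $U_i$.

The next lemma is the reduction in Sect. 3 of [5] over the reals, with the identity map from $\ell_2^L$ to $\ell_\infty^L$ as the test.

**Lemma 4** [5] *For every $\varepsilon>0$ there is an $L$ for which the following is NP-hard. Given $H\subseteq(\mathbb R^L)^J$ by rational linear equations, distinguish between*

*(YES) $H$ contains a vector all of whose blocks are standard basis vectors;*

*(NO) $H$ is $\varepsilon$-spread.*

In the YES case, $U(H)$ contains a vector of $\{-1,1\}^N$.

Now let $U\subseteq\mathbb R^N$ be any subspace orthogonal to $\mathbf 1$, and let $\theta\in\{c,1\}$. Put $M=\theta b/(a+b)$, and take an integer $\rho\geqslant0$ within distance one of $\sqrt{N(1-M)/M}$. Let $v$ be the unit vector in the direction $(\mathbf 1,\rho)\in\mathbb R^{N+1}$. Extend $\Pi$ by zero to the last coordinate, and define

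$$Q_\theta(U)=\big(bI-(a+b)vv^T-b\Pi\big)\oplus0_{k\times k},\qquad n=N+1+k.$$

The heavy last coordinate of $v$ sets the correlation of $v$ with the cube, without affecting the eigenvalues.

**Lemma 5** *The matrix $Q_\theta(U)$ has $\lambda_1=-a$, $\lambda_{k+1}=0$ and $\lambda_n=b$. As $N\to\infty$, the following hold uniformly in $U$.*

*(i) $\gamma_k/n=-\theta ab/(a+b)+o(1)$.*

*(ii) If $\theta\mu^2+\nu^2\leqslant\theta+\eta$ for all binary $x$, then $\gamma/n\geqslant(1-\theta-\eta)b-o(1)$.*

*(iii) If $U$ contains the columns of a correlation matrix, then $d_k\leqslant b$. If $U$ contains a binary vector, then $t_k\leqslant b$.*

*Proof* Since $v\perp U$ and $\dim U<N$, the eigenvalues are as stated, and $P_k=-avv^T\oplus0$. Let $x\in\{-1,1\}^{N+1}$, and compute $\mu,\nu$ from its first $N$ coordinates. Then $(v^Tx)^2=M\mu^2N+O(\sqrt N)$, which gives (i). The objective value is

$$bN(1-\theta\mu^2-\nu^2)+O(\sqrt N),$$

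which gives (ii). Finally $R_k\preceq b(I-\Pi)\oplus0$. Evaluating this matrix at $X\oplus I$, or at any binary extension of the given vector, proves (iii). □

## 4 Limits of the improved lower bounds

**Theorem 1** *Let $k\geqslant1$ and $a,b>0$. On $\mathcal Q_k(a,b)$, the worst case gaps of $\gamma_k+d_k$ and of $\gamma_k+t_k$ are, respectively,*

$$g_c=\Big(1-\frac2\pi\Big)b+\frac2\pi\cdot\frac{ab}{a+b}\qquad\text{and}\qquad g_1=\frac{ab}{a+b}.$$

*Proof* The upper bounds follow from (1) and (2).

For $d_k$, take $Q_c(U(H))$ with $H$ from Example 1. Lemmas 3 and 5 give

$$(\gamma-\gamma_k-d_k)/n\geqslant g_c-6b(3/r)^{1/4}-o(1).$$

Let $N\to\infty$ and then $r\to\infty$.

For $t_k$, let $N$ be even, and let $U$ be spanned by a binary vector orthogonal to $\mathbf 1$. Then $\mu^2+\nu^2\leqslant1$ by orthogonality. Lemma 5 applies to $Q_1(U)$ with $\eta=0$ and gives the gap $g_1-o(1)$. □

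Thus the exact tail is strictly better than $d_k$ in the worst case. The next theorem shows that no efficient estimate recovers any part of the difference, even if it may inspect the whole matrix $Q$.

**Theorem 2** *Fix $k\geqslant1$, rational $a,b>0$, and $\eta>0$. Unless P=NP, no polynomial time algorithm computes, for every rational $Q\in\mathcal Q_k(a,b)$, a number $\tau\leqslant t_k$ with*

$$\gamma-\gamma_k-\tau\leqslant(g_c-\eta)n .$$

*Proof* Take an instance $H$ of Lemma 4 with $\varepsilon=\eta/(12b)$. Since $L$ is constant, the rational matrix $Q_c(U(H))$ can be built in polynomial time. In the YES case, $\tau\leqslant t_k\leqslant b$ by Lemma 5. In the NO case, Lemmas 3 and 5 give $\gamma-\gamma_k\geqslant(g_c-\eta/2-o(1))n$. Hence $\tau\geqslant(\eta/2-o(1))n>b$ for large $N$. Comparing $\tau$ with $b$ separates the two cases. □

The same instances settle three other forms of the question.

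**Corollary 1** *For each $k\geqslant1$, every factor below is best possible.*

*(i) For all $Q$, $\ \gamma-\gamma_k-d_k\leqslant\frac\pi8n(\lambda_n-\lambda_1)$ and $\gamma-\gamma_k-t_k\leqslant\frac14n(\lambda_n-\lambda_1)$.*

*(ii) If $Q\preceq0$, then $|\gamma_k+d_k|\leqslant(1+\frac\pi2)|\gamma|$ and $|\gamma_k+t_k|\leqslant2|\gamma|$.*

*(iii) If $Q\succ0$ and $\lambda_n\leqslant\kappa\lambda_{k+1}$ with $\kappa>1$, then $\gamma\leqslant\kappa(\gamma_k+t_k)$.*

*Proof* (i) For fixed $a+b$, the maximum of (2) is $(a+b)/(4\theta)$, attained at $b=(a+b)/(2\theta)$. The instances of Theorem 1 have $\lambda_n-\lambda_1=a+b$.

(ii) If $\lambda_{k+1}=0$, the bounds are exact. Otherwise take $b=-\lambda_{k+1}$, so that $y=|\gamma|/n$. Then (1) bounds the gap by $|\gamma|/\theta$. Conversely, subtract $bI$ from the instances of Theorem 1. In the limit their ratio is at least $1/\theta+a/(a+b)$, and $a/b$ is arbitrary.

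(iii) We have $Q\preceq\kappa(P_k+\lambda_{k+1}I)$, so $\gamma\leqslant\kappa\gamma_k$. Conversely, take $(a+b)/a=\kappa$ and add $(a+\delta)I$ to the instance $Q_1(U)$ of Theorem 1. Then $\gamma/n\geqslant a+\delta-o(1)$, while $(\gamma_k+t_k)/n=a/\kappa+\delta+o(1)$. Let $\delta\downarrow0$. □

By (iii), even the exact tail does not certify a better worst case ratio than the ratio $\lambda_n/\lambda_{k+1}$ of [10]. Also $\pi/8>1-2/\pi$, so on the scale of (i) every level $k\geqslant1$ has a worse guarantee than level zero. This suggests using the best of all levels up to $k$.

**Theorem 3** *On $\mathcal Q_k(a,b)$, the worst case gap of $\max_{0\leqslant j\leqslant k}(\gamma_j+d_j)$ is at most*

$$g^*=\frac{(1-c)\,b\,(a+b)}{b+(1-c)a},$$

*and it tends to $g^*$ as $k\to\infty$.*

*Proof* Put $M=b/(b+(1-c)a)$. Then

$$g^*=(1-c)(a+b)M=b(1-cM),\qquad(a+b)M\geqslant b.\tag{3}$$

Lemma 1 for $(\lambda_{k+1}+b)I-Q$ bounds the gap per variable at level zero by $(1/c-1)y$. Lemma 2 bounds it at level $k$ by $b-by/(a+b)$. The first expression increases in $y$ and the second decreases. Both equal $g^*$ at $y=c(a+b)M$, which proves the upper bound.

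For the converse, take Example 1 with $r\leqslant k$, and put $\varepsilon=(3/r)^{1/4}$. Let $\Pi_i$ be the projection onto $U_i$, and let $u_1,\ldots,u_r$ be an orthonormal basis of $U_1$. Let $V$ have the orthonormal columns $(\sqrt Mu_i,\sqrt{1-M}e_i)\in\mathbb R^{N+r}$. Define

$$Q=\big(bI-(a+b)VV^T-b\Pi_2\big)\oplus0_{k\times k}\in\mathcal Q_k(a,b).$$

For binary $x$ we have $\|V^Tx\|^2=M\|\Pi_1x\|^2+O(\sqrt N)$. Lemma 3 gives $\|\Pi_1x\|^2+\|\Pi_2x\|^2\leqslant(c+6\varepsilon)N$. By the inequality in (3),

$$\gamma/n\geqslant b-(a+b)M(c+6\varepsilon)-o(1).$$

For $j<r$ we have $P_j=0$. Evaluating $Q$ at $X_1\oplus I$ gives

$$(\gamma_j+d_j)/n=\operatorname{sdp}(Q)/n\leqslant b-(a+b)M+o(1).$$

For $r\leqslant j\leqslant k$ we have $\lambda_{j+1}=0$ and $P_j=-aVV^T\oplus0$. Lemma 1 with $X_1\oplus I$ gives $\gamma_j\leqslant-acMN$. Evaluating $R_j$ at $X_2\oplus I$ gives $d_j\leqslant br$.

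By (3), the gap per variable is at least $g^*-6\varepsilon(a+b)-o(1)$ at every level $j\leqslant k$. Let $N\to\infty$, and then let $r$ grow with $k$. □

## 5 A coupled lower bound

The gaps $g_1$, $g_c$ and $g^*$ all tend to $b$ as $a\to\infty$. So none of these bounds improves the constant in the guarantee $n(\lambda_n-\lambda_{k+1})$ of [10] uniformly in $k$.

To improve it, we linearize the low rank part on a grid, in the manner of Vavasis [15], and keep the linear term inside the relaxation of the tail. The analysis uses the mean preserving rounding of Raghavendra and Tan [12].

**Lemma 6** *Let $0\preceq C\preceq bI$ and $h\in\mathbb R^n$. Let $\Phi(h)$ be the maximum of $2h^Tm+\langle C,X\rangle$ over vectors $m$ and correlation matrices $X\succeq mm^T$. Then*

$$\Phi(h)-(1-c)bn\leqslant\max_x\,(2h^Tx+x^TCx)\leqslant\Phi(h).$$

*Proof* The right inequality follows by taking $m=x$ and $X=xx^T$.

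For the left one, let $(m,X)$ be optimal. Let $g$ be a centered Gaussian vector with covariance $X-mm^T$, and put $\sigma_i=\sqrt{1-m_i^2}$. If $\sigma_i=0$, set $x_i=m_i$ and $\Lambda_i=0$. Otherwise choose $s_i$ with $\mathbb E\operatorname{sign}(s_i+G)=m_i$, and set

$$x_i=\operatorname{sign}(s_i+g_i/\sigma_i),\qquad\Lambda_i=\mathbb E[x_ig_i]/\sigma_i^2=\sqrt c\,e^{-s_i^2/2}/\sigma_i .$$

Let $\Lambda=\operatorname{diag}(\Lambda_i)$ and $\|u\|_C^2=u^TCu$. We have $\mathbb Ex=m$. By Gaussian regression, $x-m-\Lambda g$ is uncorrelated with $g$, so $\mathbb E\|x-m\|_C^2\geqslant\mathbb E\|\Lambda g\|_C^2$. The expected loss of the rounding is therefore at most $\mathbb E\|g\|_C^2-\mathbb E\|\Lambda g\|_C^2$.

The triangle and Cauchy–Schwarz inequalities give

$$\|g\|_C^2\leqslant\big(\sqrt c\|\Lambda g\|_C+\|g-\sqrt c\Lambda g\|_C\big)^2\leqslant\|\Lambda g\|_C^2+\frac{\|g-\sqrt c\Lambda g\|_C^2}{1-c}.$$

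Hence the expected loss is at most

$$\frac b{1-c}\sum_{i:\,\sigma_i>0}\big(\sigma_i-ce^{-s_i^2/2}\big)^2 .$$

It remains to show that $\varphi(s)=\sqrt{1-m(s)^2}-ce^{-s^2/2}$ lies in $[0,1-c]$ for $s\geqslant0$, where $m(s)=\Pr(|G|\leqslant s)$. We have $\varphi(0)=1-c$, $\varphi(\infty)=0$ and

$$\varphi'(s)=\sqrt c\,e^{-s^2/2}\Big(\sqrt c\,s-\frac{m(s)}{\sqrt{1-m(s)^2}}\Big).$$

With $q=\sqrt c\,s$, the inequality $\varphi'\leqslant0$ is equivalent to

$$m(s)-\frac q{\sqrt{1+q^2}}=\int_0^q\big(e^{-\pi u^2/4}-(1+u^2)^{-3/2}\big)\,du\geqslant0 .$$

The function $\frac32\log(1+w)-\frac\pi4w$ is concave, vanishes at zero with positive slope, and tends to $-\infty$. So the integrand is first positive and then negative. Its integral over $[0,\infty)$ is $1-1=0$, and every partial integral is therefore nonnegative. □

**Theorem 4** *Fix $k\geqslant1$ and rational $a,b,\varepsilon>0$. For rational $Q\in\mathcal Q_k(a,b)$, a lower bound with gap at most $(1-2/\pi+\varepsilon)bn$ can be computed in polynomial time from at most $(3+2\sqrt{ka/(\varepsilon b)})^k$ semidefinite programs. Unless P=NP, no polynomial time lower bound has gap at most $(1-2/\pi-\varepsilon)bn$ on this class.*

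*Proof* Write $P_k=-B^TB$ with $B\in\mathbb R^{k\times n}$, and put $C=bI-R_k$. For binary $x$ and $z\in\mathbb R^k$,

$$x^TQx+\|z-Bx\|^2=n(\lambda_{k+1}+b)+\|z\|^2-2z^TBx-x^TCx.\tag{4}$$

Let $\delta=\sqrt{\varepsilon bn/k}$, and let $Z$ be the set of points of $\delta\mathbb Z^k$ with $\|z\|_\infty\leqslant\sqrt{an}+\delta$. Its size is at most the stated number. Since $\|Bx\|\leqslant\sqrt{an}$, every $Bx$ is within squared distance $\varepsilon bn/4$ of $Z$. Define

$$\zeta=\min_{z\in Z}\big\{n(\lambda_{k+1}+b)+\|z\|^2-\Phi(B^Tz)\big\}.$$

By (4) and Lemma 6, $\gamma-(1-c)bn\leqslant\zeta\leqslant\gamma+\varepsilon bn/4$. We compute $\zeta$ to within $\varepsilon bn/4$, which takes polynomial time, and subtract $\varepsilon bn/2$. The result is the required bound.

The last assertion is essentially the hardness result of [5]. Apply Lemma 4 with parameter $\varepsilon/12$, and take $Q=b(I-\Pi)\oplus0_{(k+1)\times(k+1)}$, where $\Pi$ projects onto $U(H)$. In the YES case $\gamma=0$. In the NO case $\gamma\geqslant(1-c-\varepsilon/2)bN$ by Lemma 3. For large $N$, a bound with the stated gap would be positive exactly in the NO case. □

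## 6 Relative gap

We now compare the gap with the range $\omega=\max_xx^TQx-\min_xx^TQx$. The diagonal of $Q$ does not affect $\omega$, but it does affect the spectral decomposition. The gap of $\gamma_k$ alone cannot be bounded by a multiple of $\omega$, as the diagonal example in [10] shows. With the tail term it can.

For a symmetric matrix $S$, write $|S|=(S^2)^{1/2}$ and $S_\pm=(|S|\pm S)/2$. The map $S\mapsto|S|$ has no Lipschitz constant in the spectral norm that is independent of the dimension [9]. The following substitute holds at diagonal matrices.

**Lemma 7** *Let $D$ be diagonal. Let $A$ be symmetric, with zero diagonal and at most $\Delta$ nonzero entries in each row. Put $W=\operatorname{diag}(w_j)$, where $w_j=\sqrt\Delta\,\|Ae_j\|$. Then*

$$-W\preceq A\preceq W,\qquad-5W\preceq|D+A|-|D|\preceq5W .$$

*Proof* The Cauchy–Schwarz inequality in each row gives $\|Au\|\leqslant\|Wu\|$ for $u\in\mathbb C^n$. If $K$ is symmetric and $|K_{ij}|\leqslant|A_{ij}|$, then for real $u$,

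$$|u^TKu|\leqslant\sum_ju_j^2\sum_i|A_{ij}|\leqslant u^TWu.\tag{5}$$

This proves the first assertion.

Indices with $w_j=0$ form a diagonal direct summand, so assume that all $w_j>0$. Let $E$ be diagonal, with $E_{jj}=w_j$ if $D_{jj}\geqslant0$ and $E_{jj}=-w_j$ otherwise. Put $F=D+E=\operatorname{diag}(f_j)$ and $B=A-E$. Then

$$F+B=D+A,\qquad|F|=|D|+W,\qquad\|Bu\|\leqslant2\|Wu\|.$$

Let $Y=(F-\mathrm isI)^{-1}$ and $Z=(F+B-\mathrm isI)^{-1}$. The formula $|f|=c\int_0^\infty(1-s\operatorname{Im}(f-\mathrm is)^{-1})\,ds$ and the resolvent identity give

$$|F+B|-|F|=c\int_0^\infty s\operatorname{Im}(YBY)\,ds-c\int_0^\infty s\operatorname{Im}(YBZBY)\,ds .$$

The $(i,j)$ entry of the first term is $B_{ij}(|f_i|-|f_j|)/(f_i-f_j)$, where the quotient means $\operatorname{sign}f_i$ if $f_i=f_j$. So this term equals $K-W$ for a matrix $K$ as in (5).

For the second term, $\|Z\|\leqslant1/s$ and $Y^T=Y$. Its quadratic form at a real vector $u$ is therefore at most, in absolute value,

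$$c\int_0^\infty\|BYu\|^2ds\leqslant4c\sum_j\int_0^\infty\frac{w_j^2u_j^2}{f_j^2+s^2}\,ds=4\sum_j\frac{w_j^2u_j^2}{|f_j|}\leqslant4u^TWu .$$

Together with $|F|=|D|+W$ and (5), this proves the second assertion. □

For the lower estimate, consider the problem of minimizing $x^TBx+2h^Tx$. The usual extra variable turns it into (QIP).

**Theorem 5** *Let $Q=\begin{pmatrix}0&h^T\\h&B\end{pmatrix}$ with $h\ne0$, and put $\beta=\|B\|$. For all $1\leqslant k\leqslant n-2$ and $0\leqslant\tau\leqslant t_k$,*

$$-5n\beta\leqslant\gamma_k+\tau+\frac{(\|h\|_1+\|h\|)^2}{2\|h\|}\leqslant\|h\|+7n\beta,$$

*whereas $\gamma\geqslant\gamma_0+d_0\geqslant-2\|h\|_1-n\beta$.*

*Proof* Let $S$ be the matrix $Q$ with $B$ replaced by zero. Its nonzero eigenvalues are $\pm\|h\|$, with eigenvectors $(1,\pm h/\|h\|)/\sqrt2$. Hence

$$\max_xx^TS_-x=\frac{(\|h\|_1+\|h\|)^2}{2\|h\|}.$$

By interlacing, $|\lambda_i|\leqslant\beta$ for $2\leqslant i\leqslant n-1$. Also $\lambda_1\leqslant0\leqslant\lambda_n$, since $Q$ has a zero diagonal entry.

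Put $T=\lambda_1v_1v_1^T+\lambda_nv_nv_n^T$. The matrix $T-S$ has norm at most $2\beta$ and rank at most four, so its Frobenius norm is at most $4\beta$. Projection onto the negative semidefinite cone does not increase Frobenius distances. Thus $\|\lambda_1v_1v_1^T+S_-\|\leqslant4\beta$. Moreover $\|P_k+\lambda_{k+1}I-\lambda_1v_1v_1^T\|\leqslant\beta$. It follows that

$$|\gamma_k+\max_xx^TS_-x|\leqslant5n\beta .$$

Averaging over $x$ and using $\lambda_n\leqslant\|h\|+\beta$ gives $t_k\leqslant\operatorname{tr}R_k\leqslant\|h\|+2n\beta$. This proves the first assertion. The second holds because a correlation matrix has entries in $[-1,1]$ and trace $n$. □

For instance, let $h$ have entries $\pm1$ and let $\|B\|$ stay bounded, as for a lattice Ising model in a field. Then $\gamma$ and $\gamma_0+d_0$ are $O(n)$. But $\gamma_k+t_k=-(\frac12+o(1))n^{3/2}$ at every level $1\leqslant k\leqslant n-2$.

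**Theorem 6** *Let $\Gamma$ be a graph on $n$ vertices with maximum degree $\Delta\geqslant1$, and let $1\leqslant k\leqslant n-2$. Take suprema over the nondiagonal $Q$ whose off-diagonal entries vanish outside the edges of $\Gamma$. Then*

$$\frac{\sqrt\Delta-3}8\leqslant\sup\frac{\gamma-\gamma_k-t_k}\omega\leqslant\sup\frac{\gamma-\gamma_k-d_k}\omega\leqslant9\sqrt\Delta .$$

*Proof* Put weight one on the edges at a vertex of degree $\Delta$, and zero elsewhere. Then $\gamma=-2\Delta$ and $\omega=4\Delta$. Theorem 5 with $B=0$ gives

$$\gamma-\gamma_k-t_k\geqslant\tfrac12\Delta^{3/2}-\Delta-\tfrac12\sqrt\Delta\geqslant\tfrac12\Delta(\sqrt\Delta-3).$$

For the upper bound, write $Q-\lambda_{k+1}I=D+A$ as in Lemma 7. Then

$$R_k=(D+A)_+\succeq D_+-3W,\qquad P_k=-(D+A)_-\succeq-D_--3W.$$

The right sides are diagonal, so $\gamma_k+d_k\geqslant\operatorname{tr}Q-6\operatorname{tr}W\geqslant\gamma-6\operatorname{tr}W$.

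We bound $\operatorname{tr}W$ by a standard decoupling argument. Fix a set $S$ of indices and a binary $x$. Choose the signs on $S$ to maximize the cross term, and then reverse them. Comparing the two objective values gives

$$4\sum_{j\in S}\Big|\sum_{i\notin S}A_{ji}x_i\Big|\leqslant\omega.\tag{6}$$

Averaging over a uniformly random $S$ and using Jensen's inequality, we obtain $\|Ax\|_1\leqslant\omega$. For uniformly random $x$, Khintchine's inequality states that $\mathbb E|u^Tx|\geqslant\|u\|/\sqrt2$ [14]. Therefore

$$\sum_j\|Ae_j\|\leqslant\sqrt2\,\omega.\tag{7}$$

Hence $6\operatorname{tr}W\leqslant6\sqrt{2\Delta}\,\omega\leqslant9\sqrt\Delta\,\omega$. □

At level zero, Alon et al. [3] proved that

$$-\operatorname{sdp}(A)\leqslant O(\log(\Delta+1))\cdot\big(-\min_xx^TAx\big)\tag{8}$$

for $A$ as in Lemma 7. So the relative gap there is only logarithmic. We use (8) to find the exact leading constant for matrices with constant diagonal.

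**Theorem 7** *Over the nondiagonal $n\times n$ matrices with constant diagonal, both suprema in Theorem 6 equal $(\frac18+o(1))\sqrt n$, uniformly for $1\leqslant k\leqslant n-2$.*

*Proof* The instance of Theorem 6 with $\Delta=n-1$ gives the lower bound.

For the upper bound, subtract a multiple of $I$ so that $Q=A$ has zero diagonal. Then $-\omega\leqslant\gamma\leqslant0$. If $\lambda_{k+1}\leqslant0$, we have $P_k\succeq-A_-$ and $R_k\succeq A-\lambda_{k+1}I$. If $\lambda_{k+1}>0$, we have $P_k+\lambda_{k+1}I\succeq-A_-$ and $d_k\geqslant0\geqslant\operatorname{sdp}(A)$. In both cases

$$\gamma_k+d_k\geqslant\operatorname{sdp}(A)-\max_xx^TA_-x.$$

By (8), the gap is at most $\frac12\max_xx^T|A|x+O(\omega\log n)$.

Fix $\delta>0$, and let $S$ be the set of rows of $A$ with $\ell_1$ norm above $\delta\omega$. By the triangle inequality and (7), the vector of $\ell_1$ row norms has Euclidean norm at most $\sqrt2\omega$. Hence $|S|\leqslant2/\delta^2$.

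Write a binary vector as $x=x'+x''$, with $x'$ supported on $S$ and $x''$ outside $S$. The inequality $\|Au\|_1\leqslant\omega$ from the previous proof extends to $u\in[-1,1]^n$ by convexity. Thus $\|Ax'\|\leqslant\omega$.

By (6), the part of $Ax''$ on $S$ has norm at most $\omega/4$. Its remaining entries are at most $\delta\omega$ in absolute value and have $\ell_1$ norm at most $\omega$. Therefore $\|Ax''\|\leqslant(\frac14+\sqrt\delta)\omega$. Since $u^T|A|u\leqslant\|u\|\,\|Au\|$, the triangle inequality for the seminorm of $|A|$ gives

$$\sqrt{x^T|A|x}\leqslant\sqrt{\sqrt2\,\omega/\delta}+\sqrt{\big(\tfrac14+\sqrt\delta\big)\sqrt n\,\omega}.$$

Let $n\to\infty$ and then $\delta\to0$. □

## 7 Numerical example

*Example 2* Let $n=101$ and $x^TQx=2x_0(x_1+\cdots+x_{100})$. Then $\gamma=-200$, and the nonzero eigenvalues are $\pm10$. For $1\leqslant k\leqslant99$,

$$x^TP_kx=-5\Big(x_0-\frac1{10}\sum_{i=1}^{100}x_i\Big)^2,\qquad x^TR_kx=5\Big(x_0+\frac1{10}\sum_{i=1}^{100}x_i\Big)^2 .$$

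The minima are $-605$ and $0$. As Table 1 shows, the improved bound is exact at level zero and does not become exact again until the last level.

**Table 1** Lower bounds for Example 2

| $k$ | $0$ | $1,\ldots,99$ | $100$ |
|---|---|---|---|
| $\gamma_k$ | −1010 | −605 | −200 |
| $\gamma_k+d_k=\gamma_k+t_k$ | −200 | −605 | −200 |

Table 2 lists the gaps from Sects. 4 and 5. When $a>(\pi/2-1)b$ and $\varepsilon$ is small, the coupled bound has a better guarantee than the split bound with an exact tail.

**Table 2** Worst case gaps per variable for $b=1$

| $a$ | $1/4$ | $1$ | $4$ | $\to\infty$ |
|---|---|---|---|---|
| Guarantee in [10] | 1 | 1 | 1 | 1 |
| $\gamma_k+d_k$ | 0.491 | 0.682 | 0.873 | 1 |
| Best level, $k\to\infty$ | 0.416 | 0.533 | 0.741 | 1 |
| $\gamma_k+t_k$ | 0.200 | 0.500 | 0.800 | 1 |
| Coupled bound (guarantee as $\varepsilon\to0$) | 0.363 | 0.363 | 0.363 | 0.363 |

## 8 Conclusions

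For fixed $k\geqslant1$, $a$ and $b$, the worst case gap of the bound of Lu, Wang and Xing is a sum of two terms. Unless P=NP, every polynomial time bound incurs the term $(1-\frac2\pi)b$, and every polynomial time estimate of the tail also incurs the term $\frac2\pi\frac{ab}{a+b}$. Coupling the low rank part with the tail removes the second term up to any fixed error. Relative to the range of the objective function, the tail term gives a guarantee of order $\sqrt\Delta$ for every diagonal. At the levels $1\leqslant k\leqslant n-2$, even the exact tail does not improve this order.
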